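# Nonparametric Estimation and On-Line Prediction for Stationary Sources with an Unknown Reference Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal measures for sources that are neither discrete nor continuous require a dominating measure to be given in advance. We show that a reference can instead be computed from the data. Fix countably many real analytic functions. We construct one estimator that converges almost surely, in total variation, to the conditional law of the next letter for every stationary source generated with these functions from noise having a density. The source may involve unknown real constants, a hidden state, and an arbitrary rule for choosing among the functions. The regularity assumption is sharp: the result holds in a Denjoy–Carleman class if and only if the class is quasi-analytic. We also characterize the classes of sources that admit such an estimator, and obtain an on-line predictor that loses at most one bit against any given universal measure.

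## I. Introduction

A basic problem of learning is to infer the law of the next observation from the past, assuming little beyond stationarity. Ornstein [4] solved it for finite alphabets. For real-valued data, Algoet [5] and Morvai, Yakowitz and Györfi [6] gave estimators that converge in the weak topology. Weak convergence, however, does not distinguish an atom from a narrow density. To predict all events at once we need convergence in total variation. Devroye and Györfi [7] showed that no estimator achieves this for all sources, even all independent ones.

Positive results have come from universal coding. Ryabko [2] weighted histograms to treat sources with a density. Suzuki [1] replaced Lebesgue measure by a general reference measure, so that one algorithm would serve for discrete, continuous and mixed data. Dębowski [3] showed that, for a finite reference measure, no condition on the histograms is needed beyond generating the σ-field. Two restrictions are common to these works:

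1. The learner must know a reference measure that dominates the source.
2. The divergence rate from that measure must be finite.

The first means that all atoms and all lower-dimensional supports must be known exactly. For independent data, Barron, Györfi and van der Meulen [8] allow unknown atoms, which reveal themselves by repetition. For dependent data the atoms can move.

**Example 1.** Let $X_t=aX_{t-1}+b+\xi_tV_t$, where $0<|a|<1$, the $\xi_t$ are fair bits and the $V_t$ are standard normal, all independent. Half the mass of $(X_0,X_1)$ is spread over the line $y=ax+b$. These components are mutually singular as $(a,b)$ varies, so no σ-finite measure dominates the family.

We remove both restrictions for a broad class of sources. Informally, it consists of the stationary outputs of machines that hold finitely many hidden real numbers, draw noise with a density, and apply analytic operations from a fixed countable list. The constants, the noise densities and the control of the machine are arbitrary and unknown. No entropy, moment or mixing condition is imposed. The main result is Theorem 3, which also locates the exact regularity at which estimation becomes impossible.

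Several tools are borrowed. The calculus in the Appendix follows Wilkie's treatment of holomorphic closure [10]. The estimator uses the recurrence times of [6] and the tests of Yatracos [11]. The on-line predictor uses the Soft-Bayes update [12]. The lower bound randomizes a parameter, as in [7]. A related contrast between analytic and smooth models appears in Sontag's work on parameter identification [9].

Section II explains the idea, and Section III recalls existing results. Section IV constructs the reference, and Section V proves the main result. Examples are in Section VI, on-line prediction in Section VII, and remaining problems in Section VIII.

## II. The Idea: Formula Weighting

In Example 1, the next letter has an atom at $aX_{-1}+b$. An approximation to this point is useless in total variation. But almost surely there are past times $s,t$ with $\xi_s=\xi_t=0$ and $X_{s-1}\ne X_{t-1}$, and then

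$$aX_{-1}+b=X_s+\frac{X_t-X_s}{X_{t-1}-X_{s-1}}\,(X_{-1}-X_{s-1}).$$

The right side contains no unknown constant. We do not know which $s,t$ to use, but there are only countably many formulas in the past data. We give each a positive weight, put an atom at its value, and add a normal distribution. The result dominates the true conditional law for every $(a,b)$.

If we observe only the sum of two such processes, it is much less clear that a formula exists. We prove its existence by counting. Whenever a letter is determined by the hidden quantities and the past, but not by a formula in the past alone, one hidden degree of freedom is used up. This happens finitely often. By stationarity, it then has probability zero.

## III. Existing Results

A *source* is the law $\mu$ of a stationary sequence $\{X_t\}_{t\in\mathbb Z}$ in $\mathbb R^m$, with $m$ fixed. Our positive results do not need ergodicity. Write $X^-=(X_t)_{t<0}$. Let $\mu^-$ be the conditional law of $X_0$ given $X^-$, let $\mu^n$ be the law of $X_0^{n-1}$, and let $\sigma$ be the left shift. For probability measures put $\|P-Q\|=\sup_D|P(D)-Q(D)|$.

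A *kernel* is a Borel map from pasts to probability measures on $\mathbb R^m$. It has *memory* $n$ if it depends only on the last $n$ letters. An *estimator* is a sequence of kernels $\hat\mu_n$ of memory $n$, $n\ge0$. We usually omit the argument $X^-$. Densities between kernels are always taken jointly measurable.

The following results are recalled for comparison.

**Proposition 1** (Algoet [5]; Morvai, Yakowitz and Györfi [6]). There is an estimator such that $\hat\mu_n\to\mu^-$ weakly, almost surely, for every stationary ergodic source.

**Proposition 2** (Dębowski [3], following Ryabko [2] and in the setting of Suzuki [1]). Let $\eta$ be a probability measure on $\mathbb R^m$. There is a measure $\rho$ on sequences such that

$$\frac1n\log\frac{d\mu^n}{d\rho^n}\to0\ \text{ a.s.},\qquad \frac1nD(\mu^n\|\rho^n)\to0$$

for every stationary ergodic source with $\lim_n D(\mu^n\|\eta^{\otimes n})/n<\infty$.

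We shall let the reference depend on the data.

**Definition 1.** A *reference kernel* is a mixture $\eta=\sum_j\omega_j\eta_j$, where $\omega_j>0$, $\sum_j\omega_j=1$, and each $\eta_j$ has finite memory. It *dominates* $\mu$ if $\mu^-\ll\eta(\cdot|X^-)$ almost surely.

Equivalently, the law of $(X^-,X_0)$ is absolutely continuous with respect to $\mathrm{Law}(X^-)\otimes\eta$.

## IV. Generated Sources

Let $M=(M_j)_{j\ge0}$ be a positive sequence with $M_0=1$, with $M_{j+1}/M_j$ nondecreasing, and with $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions $g$ on open subsets of $\mathbb R^d$, $d\ge0$, that satisfy on each compact subset a bound

$$|\partial^\alpha g|\le ab^{|\alpha|}\,\alpha!\,M_{|\alpha|}\qquad\text{for all }\alpha .$$

Functions of zero variables are constants. The choice $M_j\equiv1$ gives the real analytic functions.

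**Proposition 3** (see Bierstone and Milman [13, Sections 2–4]). The class $C^M$ contains the analytic functions and is closed under composition, partial differentiation and local inversion of maps with invertible Jacobian. The condition

$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty \tag{1}$$

holds if and only if the class is *quasi-analytic*: any member whose Taylor series at a point is zero vanishes near that point.

**Definition 2.** A *dictionary* is a countable set $\mathcal A\subset C^M$ with the following properties. It contains the polynomials with rational coefficients. It is closed under composition and partial differentiation. If a map with components in $\mathcal A$ has invertible Jacobian at a point, it has a local inverse there with components in $\mathcal A$.

Every countable subset of $C^M$ lies in a dictionary. Indeed, apply these operations repeatedly, inverting maps on those rational boxes where they are diffeomorphisms.

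For $B\subset\mathbb R$ define

$$\mathrm{cl}(B)=\{g(b_1,\dots,b_d):g\in\mathcal A,\ b_1,\dots,b_d\in B\}.$$

We write $\mathrm{cl}(B,C)$ for $\mathrm{cl}(B\cup C)$, and identify a sequence with its set of entries. Then $B\subset\mathrm{cl}(B)=\mathrm{cl}(\mathrm{cl}(B))$. Since $\mathcal A$ is countable, the closure of a sequence is countable, and membership in it is a Borel condition.

List the coordinates of the source in one sequence, so that $X_t=(Y_{mt},\dots,Y_{mt+m-1})$. Write $Y_{<s}=(Y_r)_{r<s}$.

**Definition 3.** A source is *generated by* $\mathcal A$ if there are a countable set $K\subset\mathbb R$ and, on some probability space carrying the source, a random vector $S$ of finite length and real random variables $U_1,U_2,\dots$ such that:

- **(G1)** for every $k$, the vector $U_1^k$ has a conditional Lebesgue density given $(X^-,S)$;
- **(G2)** almost surely, $Y_s\in\mathrm{cl}(K,S,Y_{<0},U_1,U_2,\dots)$ for all $s\ge0$.

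Here $K$ holds the constants, $S$ is the hidden state at time zero, and the $U_j$ are the noise. The length of $S$ may be random, and its law is arbitrary. Nothing is assumed about how the formula for $Y_s$ is selected.

In the rest of this section we assume (1). The next two lemmas are proved in the Appendix.

**Lemma 1.** Let $B,S\subset\mathbb R$ with $S$ finite, and let $y_0,y_1,\dots$ be real numbers. At most $|S|$ indices $s$ satisfy

$$y_s\in\mathrm{cl}(B,S,y_0^{s-1})\setminus\mathrm{cl}(B,y_0^{s-1}).$$

**Lemma 2.** Let $B\subset\mathbb R$ be countable. Let $N\subset\mathbb R^n\times\mathbb R$ be a Borel set all of whose sections $\{z:(y,z)\in N\}$ are Lebesgue null. For almost every $u\in\mathbb R^k$, every $(y,z)\in N$ with all coordinates in $\mathrm{cl}(B,u)$ satisfies $z\in\mathrm{cl}(B,y)$.

We now define the reference. Let $\kappa(\cdot|y_{<s})$ be a mixture, with fixed positive weights, of the standard normal law and the unit masses at all the points

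$$g(y_{s-i_1},\dots,y_{s-i_d}),\qquad g\in\mathcal A,\quad i_1,\dots,i_d\ge1.$$

An undefined value is replaced by $0$. The null sets of $\kappa(\cdot|y_{<s})$ are exactly the Lebesgue null sets disjoint from $\mathrm{cl}(y_{<s})$. Let $\eta_{\mathcal A}$ draw the $m$ coordinates of the next letter successively from $\kappa$. Expanding the mixtures shows that $\eta_{\mathcal A}$ is a reference kernel.

**Theorem 1.** Under (1), $\eta_{\mathcal A}$ dominates every source generated by $\mathcal A$.

For $m=1$, this says that $\mu^-$ has no singular continuous part, and that each of its atoms is given by a formula in finitely many past letters.

*Proof.* Let $P_s$ be the law of $(Y_{<s},Y_s)$, and let $Q_s=\mathrm{Law}(Y_{<s})\otimes\kappa$. By the Lebesgue decomposition there is a Borel set $N_s$ with $Q_s(N_s)=0$, outside which $P_s\ll Q_s$. After deleting a null set of pasts from $N_s$, every section of $N_s$ is $\kappa$-null. By stationarity we may take $N_{s+m}=N_s$. Put

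$$E_s=\{(Y_{<s},Y_s)\in N_s\},\qquad s\ge0 .$$

It suffices to prove $P(E_s)=0$. For then $P_s\ll Q_s$, and the product of the densities for $s=0,\dots,m-1$ is a density of $\mu^-$ with respect to $\eta_{\mathcal A}$.

We use Poincaré's recurrence theorem in this form: if almost surely only finitely many forward shifts of an event occur, the event has probability zero.

*The noise.* Condition on $(X^-,S)$. Apply Lemma 2 with $B=K\cup S\cup Y_{<0}$ and

$$N=\{(y_0^{s-1},z):(Y_{<0},y_0^{s-1},z)\in N_s\}.$$

For each $k$, the exceptional set of $u$ is Lebesgue null. It is jointly Borel in $(X^-,S,u)$, being a countable union over choices of formulas. By (G1), $U_1^k$ almost surely avoids it. By (G2), for some $k$ all of $Y_0,\dots,Y_s$ lie in $\mathrm{cl}(B,U_1^k)$. Hence

$$Y_s\in\mathrm{cl}(K,S,Y_{<s})\quad\text{a.s. on }E_s. \tag{2}$$

*The constants.* On $E_s$ we have $Y_s\notin\mathrm{cl}(Y_{<s})$, since the sections of $N_s$ are $\kappa$-null. Let $K'\subset K$ be finite. By Lemma 1 with $B=Y_{<0}$, at most $|K'|$ of the events

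$$E_s\cap\{Y_s\in\mathrm{cl}(K',Y_{<s})\},\qquad s\ge0,$$

occur. Increasing $s$ by $m$ shifts such an event by one letter, so each has probability zero. There are countably many $K'$, and therefore

$$Y_s\notin\mathrm{cl}(K,Y_{<s})\quad\text{a.s. on }E_s. \tag{3}$$

*The state.* By (2), (3) and Lemma 1 with $B=K\cup Y_{<0}$, almost surely at most $|S|<\infty$ of the events $E_s$ occur. These events depend only on the source, and $E_{s+m}$ is the shift of $E_s$. Hence $P(E_s)=0$. ∎

## V. Nonparametric Estimation for General Sources

We first determine exactly what prior knowledge an estimator needs.

**Theorem 2.** For any class $\mathcal C$ of stationary sources, the following are equivalent.

- (a) Some estimator satisfies $\inf_nE\|\hat\mu_n-\mu^-\|=0$ for every $\mu\in\mathcal C$.
- (b) Some reference kernel dominates every $\mu\in\mathcal C$.
- (c) Some estimator satisfies $\|\hat\mu_n-\mu^-\|\to0$ almost surely for every $\mu\in\mathcal C$.

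*Proof.* Bounded convergence shows that (c) implies (a). Given (a), put $\eta=\sum_{n\ge0}2^{-n-1}\hat\mu_n$. If $N$ is null for $\mathrm{Law}(X^-)\otimes\eta$, then $P((X^-,X_0)\in N)\le E\|\hat\mu_n-\mu^-\|$ for every $n$. This gives (b).

Now assume (b), with $\eta=\sum_j\omega_j\eta_j$. The construction below depends only on $\eta$.

*Step 1: histograms.* Let $A_1,A_2,\dots$ be successively finer finite partitions of $\mathbb R^m$ that generate the Borel sets. A *histogram of level* $k$ is a positive rational-valued function $\psi$ of the cells of $A_k$ containing $x_{-k},\dots,x_0$. It defines a kernel of finite memory, obtained by normalizing

$$\psi(x_{-k}^{-1},x)\sum_{j\le k}\omega_j\eta_j(dx|x^-). \tag{4}$$

Let $q_1,q_2,\dots$ list these kernels, each infinitely often, and put $e_i=\|q_i-\mu^-\|$.

Let $\phi$ be the density of $(X^-,X_0)$ with respect to $Q=\mathrm{Law}(X^-)\otimes\eta$. Given $\varepsilon>0$, martingale convergence provides a histogram with $\int|\psi-\phi|\,dQ<\varepsilon$. Regard it as having a level $k$ so large that $\max\psi\cdot\sum_{j>k}\omega_j<\varepsilon$. The expected $L^1$ distance between (4) and $\mu^-$ is then below $2\varepsilon$, and normalization at most doubles it. Thus $\inf_iEe_i=0$. Because of the repetitions in the list,

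$$\liminf_{i\to\infty}e_i=0\quad\text{a.s.} \tag{5}$$

*Step 2: tests.* For $i<j$, let $D_{ij}$ be the set where the density of $q_i$ exceeds that of $q_j$, both taken with respect to $q_i+q_j$. Put

$$\delta_{ij}=\|q_i-q_j\|=q_i(D_{ij})-q_j(D_{ij}),\qquad T_{ij}=q_i(D_{ij})-1\{X_0\in D_{ij}\}.$$

These depend on finitely many letters, and $|T_{ij}|\le1$. Since $E[T_{ij}|X^-]=q_i(D_{ij})-\mu^-(D_{ij})$,

$$E[T_{ij}|X^-]\le e_i,\qquad \delta_{ij}-E[T_{ij}|X^-]\le e_j. \tag{6}$$

*Step 3: sampling at recurrence times.* We define countable families $\mathcal P_l$ of disjoint sets of pasts. Each member, or cell, depends on finitely many letters, and the union of the cells has probability one under every source.

Let $\mathcal P_1$ be the trivial partition. On a cell $C\in\mathcal P_l$, let $\tau_l$ be the least $t\ge1$ such that the past seen from time $-t$ also lies in $C$. It is almost surely finite. For $i<j\le l$, let $T_{ij}^{(l)}$ be $T_{ij}\circ\sigma^{-\tau_l}$ rounded down to a multiple of $1/l$. As $\tau_l\ge1$, this is a function of $X^-$. To obtain $\mathcal P_{l+1}$, discard $\{\tau_l=\infty\}$ and split each cell according to $\tau_l$, all the $T_{ij}^{(l)}$, and the cells of $A_l$ containing $X_{-l},\dots,X_{-1}$.

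Up to null sets, the σ-fields $\mathcal F_l$ generated by $\mathcal P_l$ increase to the σ-field of $X^-$. The first return map to $C$ preserves the restriction of the source to $C$. Hence

$$\big|E[T_{ij}^{(l)}|\mathcal F_l]-E[T_{ij}|\mathcal F_l]\big|\le1/l .$$

For $i<j\le k$ and bounded $Z$, define

$$\hat T_{ij,k}=\frac1k\sum_{l=k}^{2k-1}T_{ij}^{(l)},\qquad E_kZ=\frac1k\sum_{l=k}^{2k-1}E[Z|\mathcal F_l].$$

Each $T_{ij}^{(l)}$ is $\mathcal F_{l+1}$-measurable and lies in $[-1,1]$. The Azuma–Hoeffding inequality gives

$$P\Big(\max_{i<j\le k}|\hat T_{ij,k}-E_kT_{ij}|>\varepsilon+1/k\Big)\le2k^2e^{-k\varepsilon^2/2}.$$

By the Borel–Cantelli lemma,

$$\max_{i<j\le k}|\hat T_{ij,k}-E_kT_{ij}|\to0\quad\text{a.s.} \tag{7}$$

Also, $E_kZ\to E[Z|X^-]$ almost surely for each fixed bounded $Z$, by martingale convergence.

*Step 4: selection.* For $i\le k$ put

$$R_k(i)=\frac1i+\max_{i<j\le k}\big(\hat T_{ij,k}\big)^++\max_{j<i}\big(\delta_{ji}-\hat T_{ji,k}\big)^+,$$

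with empty maxima equal to zero. Let $i_k$ be the least minimizer.

Fix $i$. By (6) and (7), the first maximum is at most $E_ke_i+o(1)$, which tends to $e_i$. The second involves a fixed finite set of tests, so by (6) its upper limit is at most $e_i$. Thus, almost surely for all $i$,

$$\limsup_{k\to\infty}R_k(i)\le1/i+2e_i. \tag{8}$$

With (5), this gives $R_k(i_k)\to0$. By the definition of $R_k$, we have $\delta_{ij}\le R_k(i)+R_k(j)$ whenever $i<j\le k$. Therefore, for fixed $i$,

$$\limsup_k e_{i_k}\le\limsup_k\big(e_i+R_k(i)+R_k(i_k)\big)\le1/i+3e_i .$$

By (5) again, $e_{i_k}\to0$ almost surely.

Finally, let $k(n)$ be the largest $k\le n$ such that $q_1,\dots,q_k$ have memory $n$ and $X^-$ lies in a cell of $\mathcal P_{2k}$ that depends only on the last $n$ letters. Set $\hat\mu_n=q_{i_{k(n)}}$, or a fixed law if there is no such $k$. This kernel has memory $n$. Since $k(n)\to\infty$ almost surely, (c) follows. ∎

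We can now prove the main result.

**Theorem 3.**

1. Suppose (1) holds, as it does for the analytic functions. For every dictionary $\mathcal A\subset C^M$ there is an estimator such that
$$\|\hat\mu_n-\mu^-\|\to0\quad\text{a.s.}$$
for every stationary source generated by $\mathcal A$.
2. Suppose (1) fails. There is a dictionary $\mathcal A\subset C^M$ such that, for every estimator, some ergodic source generated by $\mathcal A$ satisfies
$$P\big(\|\hat\mu_n-\mu^-\|=1\text{ for all }n\big)\ge1/2 .$$

*Proof.* Part 1 follows from Theorems 1 and 2.

For part 2 we may take $m=1$, since coordinates equal to zero can be appended. We use [14, Theorem 1.3.5]: if $b_0\ge b_1\ge\dots>0$ has finite sum $b$, there is a smooth probability density $\beta$ supported in $[0,b]$ with $|\beta^{(j)}|\le2^j/(b_0\cdots b_j)$.

Take $b_0=\varepsilon$ and $b_j=\min\{\varepsilon,\,2M_{j-1}/(jM_j)\}$. Since (1) fails, $b\to0$ as $\varepsilon\to0$. For fixed $\varepsilon$, the second term attains the minimum for all large $j$. Hence $|\beta^{(j)}|\le\text{const}\cdot j!M_j$ for all $j$.

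The points of $[0,1]$ whose $k$-th digit in base four is $0$ lie at positive distance from those whose $k$-th digit is $2$. Convolving an indicator with a sufficiently narrow $\beta$ gives a function $h_k:\mathbb R\to[0,1]$ equal to $1$ on the first set and $0$ on the second. It satisfies $|h_k^{(j)}|\le a_k\,j!M_j$ for all $j$, for some constant $a_k$. Put

$$g(\theta,u)=\sum_{k\ge1}2^{-k}a_k^{-2}\,h_k(\theta)h_k(u).$$

Then $|\partial_\theta^i\partial_u^jg|\le i!\,j!\,M_iM_j\le i!\,j!\,M_{i+j}$, so $g\in C^M$. Let $\mathcal A$ be a dictionary containing $g$.

Let the $V_t$ be independent and uniform on $[0,1]$. Consider the sequence

$$\dots,\ V_{-1},\ 2+g(\theta,V_{-1}),\ V_0,\ 2+g(\theta,V_0),\ \dots, \tag{9}$$

where an independent fair coin decides whether $V_0$ occupies time $0$ or time $-1$. This source is stationary and ergodic. It is generated by $\mathcal A$, with $K=\{\theta\}$, no hidden state, and the uniform letters at nonnegative times as noise. When $V_0$ occupies time $-1$, the law $\mu^-$ is the unit mass at $X_0=2+g(\theta,V_0)$. We work on this event, which has probability $1/2$.

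Choose $\theta$ at random, with independent base-four digits uniform on $\{0,2\}$. The $h_k(\theta)$ are then independent fair bits. Fix $n$. Since the digits of the $V_t$ are independent, the set

$$I=\{k:h_k(V_0)=1,\ h_k(V_{-1})=\dots=h_k(V_{-n})=0\}$$

is almost surely infinite. Condition on all the $V_t$ and on the bits $h_k(\theta)$ with $k\notin I$. This determines $X_{-n}^{-1}$, and hence $\hat\mu_n$.

Under this conditioning, $X_0$ is a constant plus $\sum_{k\in I}2^{-k}a_k^{-2}h_k(\theta)$. This sum has no atom. Indeed, choose an infinite subsequence in which each coefficient is less than a third of the preceding one. Given the other bits, the sum determines all the bits of that subsequence.

Since $\hat\mu_n$ has only countably many atoms, $\hat\mu_n(\{X_0\})=0$ almost surely, and so $\|\hat\mu_n-\mu^-\|=1$. This holds for every $n$, and Fubini's theorem gives a fixed $\theta$ with the stated property. ∎

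**Remark 1.** The dictionary cannot be replaced by the set of all analytic functions. In (9), replace $g(\theta,u)$ by $\exp\sum_{k\ge0}\zeta_ku^k/k!$, with independent standard normal $\zeta_k$. The values of the series at distinct points form a nondegenerate normal vector. So $X_0$ is again conditionally atomless, and the same conclusion follows. Nor can $S$ be allowed infinite length: taking $S$ to be the whole future would make every source generated.

## VI. Examples

**Example 2 (Known reference measure).** For a constant kernel $\eta$, Theorem 2 gives almost sure convergence in total variation whenever $\mu^-\ll\eta$. This includes the sources of Proposition 2, whose divergence rate equals $E\,D(\mu^-\|\eta)$, and for which estimation in total variation is treated in [3]. It also includes sources of infinite divergence rate.

**Example 3 (Discrete, continuous and mixed sources).** Let $m=1$, and suppose $\mu^-$ is almost surely absolutely continuous outside a fixed but unknown countable set $K$. For $t\ge0$, put $U_{t+1}=X_t$ if $X_t\notin K$, and let $U_{t+1}$ be an independent normal variable otherwise. Then (G1) and (G2) hold for every dictionary, with no hidden state. This covers the mixed example that motivates [1], with the position of its atom now unknown.

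**Example 4 (Hidden states).** Suppose a stationary source satisfies

$$(S_{t+1},X_t)=G_{J_t}(\theta,S_t,V_t),\qquad t\ge0 .$$

Here the maps $G_j$ have components in $\mathcal A$, the vector $\theta$ is constant, and each vector $V_t$ has a conditional density given $X^-,S_0,V_0,\dots,V_{t-1}$. The indices $J_t$ are arbitrary random variables. Such a source is generated by $\mathcal A$. So one estimator, built from an analytic dictionary containing the exponential function, serves for the stationary versions of all of the following:

- Example 1, and finite sums of independent processes of that form;
- the waiting times of a single-server queue whose independent interarrival and service times have densities;
- one coordinate of a Metropolis chain with any target and any proposal density;
- a deterministic piecewise polynomial system, under any invariant measure, observed through an unknown polynomial;
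- the output of a recurrent network of unknown size and weights, with rectifier, logistic and softmax units, driven by noise with a density.

The marginal law may well be singular continuous, as it is for $X_t=X_{t-1}/3+\xi_t$ with independent fair bits $\xi_t$.

## VII. On-Line Prediction

A *predictor* specifies a law $\nu_t(\cdot|x_0^{t-1})$ for every finite sequence. It thereby defines a measure $\nu$ on sequences. Let $\mu_t$ be the conditional law of $X_t$ given $X_0^{t-1}$.

**Theorem 4.** Let $\eta$ be a reference kernel and let $\rho$ be any predictor. There is a predictor $\nu$ such that $\nu^n\ge\rho^n/2$ for all $n$, and

$$\frac1n\sum_{t=0}^{n-1}\|\nu_t-\mu_t\|\to0\quad\text{a.s.} \tag{10}$$

for every source dominated by $\eta$. Under (1), taking $\eta=\eta_{\mathcal A}$ gives (10) for every source generated by $\mathcal A$.

*Proof.* Let $\hat\mu_n$ be the estimator constructed from $\eta$ in Theorem 2, and let $p_t$ be $\hat\mu_t$ applied to $X_0^{t-1}$. Put

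$$\Delta_n=\|\hat\mu_n-P(X_0\in\cdot\,|X_{-n}^{-1})\|,\qquad Z_N=\sup_{n\ge N}\|\hat\mu_n-\mu^-\|.$$

For $n\ge N$, convexity gives $\Delta_n\le E[Z_N|X_{-n}^{-1}]$, and the right side tends to $Z_N$. Since $Z_N\to0$, we get $\Delta_n\to0$ almost surely.

Now $\|p_t-\mu_t\|=\Delta_t\circ\sigma^t$. By Birkhoff's theorem, the upper limit of the averages of these terms has expectation at most $E\sup_{n\ge N}\Delta_n$, for every $N$. Hence

$$\frac1n\sum_{t<n}\|p_t-\mu_t\|\to0\quad\text{a.s.} \tag{11}$$

We combine $p$ with $\rho$. Start from $v_0=w_0=1/2$, and put

$$\gamma_t=\frac{v_t}{v_t+w_t/2},\qquad \nu_t=\gamma_t\rho_t+(1-\gamma_t)p_t .$$

Let $f_t$ be a density of $\gamma_t\rho_t$ with respect to $\nu_t$, with values in $[0,1]$ everywhere. Then $r_t=(1-f_t)/(1-\gamma_t)$ is a density of $p_t$ with respect to $\nu_t$. Update the weights by

$$v_{t+1}=(v_t+w_t/2)f_t(X_t),\qquad w_{t+1}=w_t\,\frac{1+r_t(X_t)}2 .$$

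By induction, $w_t>0$ and $v_t+w_t=1$ on every sequence. Also $v_{t+1}\,d\nu_t=v_t\,d\rho_t$, so $v_n\,d\nu^n=d\rho^n/2$. This proves $\nu^n\ge\rho^n/2$.

Let $z_t=(r_t-1)/(r_t+1)\in[-1,1]$. Since $z_t\le\ln((1+r_t)/2)$,

$$\sum_{t<n}z_t(X_t)\le\ln(w_n/w_0)\le\ln2 .$$

The Cauchy–Schwarz inequality gives

$$\int z_t\,dp_t=\frac12\int\frac{(r_t-1)^2}{r_t+1}\,d\nu_t\ge\|p_t-\nu_t\|^2 .$$

Thus $\int z_t\,d\mu_t\ge\|p_t-\nu_t\|^2-2\|p_t-\mu_t\|$. By the strong law for bounded martingale differences,

$$\sum_{t<n}\|p_t-\nu_t\|^2\le2\sum_{t<n}\|p_t-\mu_t\|+o(n)\quad\text{a.s.}$$

Now (10) follows from (11), Cauchy–Schwarz and the triangle inequality. ∎

**Remark 2.** Take $\rho$ from Proposition 2. The code length of $\nu$ then exceeds that of $\rho$ by at most one bit, so the guarantees for a known reference measure are kept. In addition, (10) yields the conclusion of [1, Theorem 2] for all generated sources. The convergence holds almost surely as well as in mean, and uniformly over all measurable functions with a common bound.

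## VIII. Concluding Remarks

Estimation in total variation for a class of stationary sources is possible exactly when one reference kernel dominates the class. For sources generated by a countable set of quasi-analytic operations, such a kernel can be written down with no knowledge of the constants, the hidden state or the noise. In every Denjoy–Carleman class that is not quasi-analytic, a single operation already makes this impossible.

The results are asymptotic and assume exact real observations. The recurrence times may require very long records, and we claim neither a rate of convergence nor computational efficiency. It remains to find efficient versions for natural subclasses, such as piecewise linear systems with a bounded number of hidden variables.

## Appendix: Dictionaries

Assume (1). Call $c\in\mathbb R^d$ *generic* if every $g\in\mathcal A$ with $g(c)=0$ vanishes near $c$. The point of $\mathbb R^0$ is generic.

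**Lemma 3.**

- (i) Almost every point of $\mathbb R^d$ is generic.
- (ii) Every finite tuple of real numbers equals $F(c)$ for some generic $c$ and some map $F$ with components in $\mathcal A$.
- (iii) Let $c$ be generic and let $F_0,\dots,F_n\in\mathcal A$ be defined at $c$. Then $F_0(c)\in\mathrm{cl}(F_1(c),\dots,F_n(c))$ if and only if $\nabla F_0(c)$ lies in the span of $\nabla F_1(c),\dots,\nabla F_n(c)$.

*Proof.* Suppose $g(c)=0$ but $g$ does not vanish near $c$. By quasi-analyticity, some derivative of $g$ is nonzero at $c$. Take one of least order and remove one differentiation. This gives $h\in\mathcal A$ with

$$h(c)=0,\qquad\nabla h(c)\ne0. \tag{12}$$

So the nongeneric points lie on countably many smooth hypersurfaces, which proves (i).

For (ii), write the tuple as $F(c)$ with $c\in\mathbb R^d$ and $d$ minimal. If $c$ is not generic, take $h$ as in (12), with $\partial_dh(c)\ne0$, say. The map $\Phi(x)=(x_1,\dots,x_{d-1},h(x))$ has a local inverse with components in $\mathcal A$. The tuple equals $F(\Phi^{-1}(c_1,\dots,c_{d-1},0))$, contradicting minimality.

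For (iii), suppose $F_0(c)=g(F_1(c),\dots,F_n(c))$ with $g\in\mathcal A$. By genericity this identity holds near $c$, and differentiating it gives the linear dependence.

Conversely, suppose $\nabla F_0(c)$ lies in the span. Renumber so that $\nabla F_1(c),\dots,\nabla F_r(c)$ is a basis of it. Complete $F_1,\dots,F_r$ by coordinate functions to a map $\Phi$ with invertible Jacobian at $c$, and put $G=F_0\circ\Phi^{-1}$. For $j>r$, the function $(\partial_jG)\circ\Phi\in\mathcal A$ vanishes at $c$, and hence near $c$. So, near $\Phi(c)$, $G$ depends only on its first $r$ arguments. Replacing the other arguments by nearby rationals shows that $F_0(c)\in\mathrm{cl}(F_1(c),\dots,F_r(c))$. ∎

*Proof of Lemma 1.* Suppose $|S|+1$ indices, all at most $n$, have the stated property. They keep it when $B$ is replaced by a finite subset that witnesses the memberships. Represent the finitely many numbers in $B$, $S$ and $y_0^n$ at one generic point, by Lemma 3(ii). This attaches a gradient to each.

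Let $L_s$ be the span of the gradients of $B$ and $y_0^{s-1}$, and let $W$ be the span of those of $S$. The integer $\dim(L_s+W)-\dim L_s$ lies between $0$ and $|S|$ and is nonincreasing in $s$. By Lemma 3(iii), at each of our indices the gradient of $y_s$ lies in $(L_s+W)\setminus L_s$, so the integer drops by one. This is a contradiction. ∎

*Proof of Lemma 2.* The functions $u\mapsto g(b,u)$, with $g\in\mathcal A$ and $b$ a tuple from $B$, form a dictionary. Closure under inversion follows by inverting $(b,u)\mapsto(b,\Phi(b,u))$, and the other properties are immediate. Its closure operation is $\mathrm{cl}(B,\cdot)$. We may therefore assume that $B$ is empty.

Fix $F=(F_1,\dots,F_n)$ and $F_0$ from $\mathcal A$, all functions of $k$ variables. There are countably many such choices. Let $Z$ be the set of generic points $u$ of their common domain with $F_0(u)\notin\mathrm{cl}(F(u))$. By Lemma 3(i), it suffices to show that $\{u\in Z:(F(u),F_0(u))\in N\}$ is null.

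Let $c\in Z$, and renumber so that $\nabla F_1(c),\dots,\nabla F_r(c)$ is a basis for the span of the gradients of the components of $F$. By Lemma 3(iii) and genericity, $F=H(F_1,\dots,F_r)$ near $c$ for a smooth map $H$. Also by Lemma 3(iii), $\nabla F_0(c)$ lies outside that span. Hence $F_1,\dots,F_r,F_0$ are the first $r+1$ members of a smooth coordinate system $v$ near $c$.

In these coordinates, the condition $(F,F_0)\in N$ reads $(H(v_1,\dots,v_r),v_{r+1})\in N$. By Fubini's theorem it defines a null set. Countably many such neighborhoods cover $Z$. ∎
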